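\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\mid}
\newcommand{\kk}{\bm{k}}

\begin{document}

\title{\Large\bfseries Inconsistency of Bayesian intensity smoothing with
gridded free knots for long series of binned counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the free-knot spline prior of Belitser, Serra and van Zanten for the
periodic intensity of a Poisson process, when the data are counts in $m$ bins
per period, collected over $n$ periods. The posterior is known to recover the
bin averages of the intensity. We show that this cannot be improved to recovery
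of the intensity itself, not even up to an error that vanishes with the bin
width. Let the splines have order $q\ge2$ and let $0<\alpha<q$. For almost every
$\alpha$-H\"older intensity (in the sense of prevalence) with values strictly
between the bounds used by the prior, the posterior and its mean stay at a fixed
$L^1$-distance from the truth if $m\to\infty$ and $n\ge m^K$, where $K$ is a
large constant. The reason is that the knots arrange themselves in an explicit
pattern with a period of $q+3$ bins, which hides a large oscillation in one bin
of each period. Finer polynomial grids for the knots have the same defect. In
contrast, the posterior is consistent if $m\log^2m\le n\le m^{1+2\alpha}$, and
keeping the knots $q+1$ bins apart gives the optimal error $m^{-\alpha}$ for all
$n\ge m^{1+2\alpha}\log m$.
\end{abstract}

\bigskip

\section{Introduction}

Inhomogeneous Poisson processes are a standard model for the arrival of calls,
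claims, photons or nerve impulses. In many applications the arrival times are
not stored, and only the numbers of events in consecutive short intervals, or
bins, are available. Such counts identify the averages of the intensity over the
bins and nothing more. If the intensity is smooth and the bins are short,
however, the averages determine it up to a small error. It is therefore usual to
fit a curve to the counts and to read it as an estimate of the intensity.

Splines with a prior on the number and positions of the knots are a popular
Bayesian tool for this purpose; see \cite{DiMatteo} and, for a recent account,
\cite{Edwards}. \cite{BSZ}, building on \cite{BS}, gave frequentist guarantees
for a prior of this type, in which the knots are drawn from a fine grid. If all
arrival times are observed, their posterior contracts in $L^2$ at the optimal
rate up to a logarithm. For binned counts, which is the form of their call
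centre data, they obtain the same rate in a semi-metric that only compares bin
averages. One would expect that the latter result can be upgraded to a statement
about the curve, at the price of a discretization error.

Later work has produced contraction rates for many other priors on intensities.
Examples are \cite{Kirichenko}, \cite{Donnet} and \cite{Dolera}, all for fully
observed processes, and \cite{Gugushvili}, whose priors are constant on bins.
Local rates for random partitions in regression are given by \cite{Rockova}. The
closest negative results that we know for priors of random dimension concern
credible sets: \cite{Rousseau} and \cite{Reiss} show that these can have
vanishing coverage, in situations where the posterior does converge to the
truth. As far as we are aware, it has remained open whether a free-knot
posterior based on binned counts approximates the intensity at all when the
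counts are large.

The purpose of this paper is to show that for the prior of \cite{BSZ} it
typically does not. If the number of periods is at least a large power of the
number of bins, then for almost every intensity in a H\"older space of exponent
below the order of the splines, with values strictly between the bounds of the
prior, the $L^1$-error of the posterior does not tend to zero with the bin
width. The same is true of the posterior mean. The raw histogram of the counts
is consistent in this regime, and so is the same posterior based on a moderate
number of periods. This adds to the examples of Bayesian inconsistency in the
tradition of \cite{Diaconis} one in which the prior was designed for practical
use and is rate-optimal for unbinned data.

We also identify the cause. The posterior favours knots for which the map from
spline coefficients to bin averages is nearly singular. That marginal
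likelihoods reward singular parametrizations is well known in fixed dimension
(\citealt{Watanabe}). Here the dimension grows, and the posterior selects the
densest possible packing of near-singularities. For cubic splines the numbers of
knots in successive bins are
\[
\ldots,\ 0,0,0,0,1,5,1,\ 0,0,0,0,1,5,1,\ \ldots
\]
outside a vanishing fraction of the bins. This pattern does not depend on the
shape of the intensity.

Section \ref{sec:setting} describes the model and the prior and explains the
mechanism informally. The theorems are stated in Section \ref{sec:theory},
together with a modification of the prior that removes the problem. Section
\ref{sec:con} discusses their limitations. The proofs are in the appendix.

\section{Analysis of binned counts}\label{sec:setting}

\subsection{Data and statistical model}

We take the period as the unit of time and divide it into $m$ bins of equal
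length. For an intensity $\lambda$ on $[0,1]$ let $z=z(\lambda)\in\RR^m$ be the
vector of bin averages,
\[
z_i(\lambda)=m\int_{(i-1)/m}^{i/m}\lambda(t)\,dt .
\]
The data $C^n=(C_{ri}: r\le n,\ i\le m)$ are independent, and $C_{ri}$ is
Poisson with mean $z_i/m$. The likelihood $p(C^n\given\lambda)$ thus depends on
$\lambda$ only through $z$. We denote the true intensity by $\lambda_0$ and put
$y=z(\lambda_0)$.

\subsection{Prior on the intensity function}\label{sec:prior}

Fix an order $q\ge2$, bounds $0\le M_1<M_2$, a number $\mu>0$, and a sequence
$G_j\ge j$ with $G_j\asymp j^\gamma$ for some $\gamma\ge2$. The prior $\Pi$ is
the law of the following random spline.
\begin{enumerate}
\item (Dimension): $J-q$ is Poisson with mean $\mu$.
\item (Knots): Given $J=j$, the inner knots $\kk=(k_1<\dots<k_{j-q})$ form a
uniformly chosen subset of the multiples of $1/G_j$ in $(0,1)$.
\item (Coefficients): Given $J=j$ and $\kk$, the variables
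$\theta_1,\dots,\theta_j$ are independent and uniform on $[M_1,M_2]$.
\item (Spline): $\lambda=\sum_{l\le j}\theta_lB_l$, where $B_1,\dots,B_j$ are
the B-splines of order $q$ with inner knots $\kk$ and $q$-fold knots at the
endpoints.
\end{enumerate}
The prior of \cite{BSZ} is the case $G_j=j^2$. We allow finer grids to make
clear that the results are not caused by a lack of candidate knots. Every draw
from $\Pi$ takes its values in $[M_1,M_2]$.

\subsection{Posterior inference}\label{sec:post}

We write $\Pi(\cdot\given C^n)$ for the posterior and $\hat\lambda$ for the
posterior mean. Let $\lambda_0$ be H\"older of order $\alpha\le q$, with values
in $(M_1,M_2)$. Theorem 3 of \cite{BSZ} states that for fixed $m$ and
$n\to\infty$ the posterior contracts at the rate $n^{-\alpha/(1+2\alpha)}$, up
to a logarithm, in the semi-metric given by
\[
\rho^2(\lambda,\lambda_0)=\frac1m\sum_{i=1}^m(\sqrt{z_i}-\sqrt{y_i})^2 .
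\]

The following heuristic, which is not used in the proofs, shows what $\rho$ can
miss. Suppose that $n$ is so large that $y$ is practically known, and that
$J=m$. Write $z=A\theta$, with a matrix $A$ depending on $\kk$. The posterior
weight of $\kk$ is then proportional to $1/|\det A|$ if
$A^{-1}y\in[M_1,M_2]^m$, and is zero otherwise. Consider a polynomial piece of
the spline that covers $q$ whole bins and all but a fraction $u$ of the next
one. The $q$ bins determine the polynomial, which then misses the next bin
average by about $m^{-\alpha}$. Only one B-spline can correct this, and its
average over that bin is of order $u^q$. So its coefficient is displaced by
about $m^{-\alpha}u^{-q}$, while the weight of $\kk$ contains the factor
$u^{-q}$. This factor is not integrable at zero. It pushes $u$ down until the
coefficient comes near $M_1$ or $M_2$, that is, until the displacement is of
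order one.

To make this rigorous one has to compare all knot configurations, including
those that are much closer to being singular, those with fewer than $m$
coefficients, and those that fit $y$ by accident.

\section{Theoretical results}\label{sec:theory}

\subsection{Limiting pattern of the knots}

Let $C^\alpha[0,1]$ be the usual H\"older space; for integer $\alpha$ we require
the derivative of order $\alpha-1$ to be Lipschitz. To say what a typical
element is, fix a nonnegative $C^\infty$ function $\psi\ne0$ with support in
$(0,1)$, and independent variables $\xi_{sr}$, uniform on $[-1,1]$. The series
\[
W(t)=\sum_{s\ge1}s^{-2}2^{-s\alpha}\sum_{r=0}^{2^s-1}\xi_{sr}\,\psi(2^st-r)
\]
converges absolutely in $C^\alpha[0,1]$. We say that a statement holds for
\emph{almost every} $\lambda_0\in C^\alpha[0,1]$ if, for every
$f\in C^\alpha[0,1]$, it holds for $\lambda_0=f+W$ with probability one. This is
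the notion of prevalence of \cite{Hunt}, with an explicit choice of the random
perturbation. The perturbation can be made as small as we like by scaling
$\psi$, and it respects periodic boundary conditions.

We call $q$ consecutive bins without knots a \emph{wall}. A \emph{perfect cell}
consists of three consecutive bins that contain $1$, $q+1$ and $1$ knots and are
immediately preceded and followed by a wall. Let $P^*$ be the number of perfect
cells of $\kk$. Clearly $P^*\le m/(q+3)$. Finally, put
\begin{equation}\label{eq:K}
L=\big\lceil 4q^2(q+3)(q+4)^2/\alpha\big\rceil,\qquad K=2\gamma L+3 .
\end{equation}

\begin{theorem}[Pattern of the knots]\label{theorem:pattern}
Let $0<\alpha<q$. For almost every $\lambda_0\in C^\alpha[0,1]$ the following
holds. If $M_1<\lambda_0<M_2$, then
\[
\sup_{n\ge m^K}\EE_{\lambda_0}\Pi\Big(P^*\le\frac m{q+3}
\Big(1-\frac1{\sqrt{\log m}}\Big)\ \Big|\ C^n\Big)\to0
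\]
as $m\to\infty$.
\end{theorem}

The proof is given in Appendix \ref{sec:a2}. It has three ingredients. The first
is a quantitative form of the theorem of \cite{SW}, which bounds the minors of
$A$ from below. The second is a matching argument, which shows that the
relevant configurations have at most about $2m/(q+3)$ nearly singular directions
and that only the stated pattern gets the full benefit from them. The third is a
maximal inequality, which turns bounds on prior mass into bounds on the marginal
likelihood that hold for most $y$ and all large $n$ simultaneously.

\subsection{Inconsistency for the spline prior}

On the walls and on the outer bins of a perfect cell the spline is close to
$\lambda_0$ in $L^1$. On the middle bin it has the right average but oscillates.
The direction of the oscillation is dictated by a $q$th order difference of $y$,
so it does not cancel when draws from the posterior are averaged.

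\begin{theorem}[Inconsistency of the posterior and its mean]\label{theorem:inc}
Let $0<\alpha<q$ and $d>0$. There exists $\eta>0$, depending only on $d$, $q$,
$M_1$ and $M_2$, such that for almost every $\lambda_0\in C^\alpha[0,1]$ the
following holds. If $M_1+d\le\lambda_0\le M_2-d$, then for every interval
$I\subset[0,1]$ of length $|I|>0$,
\[
\sup_{n\ge m^K}\EE_{\lambda_0}\Pi\Big(\lambda:\int_I|\lambda-\lambda_0|
\le\eta|I|\ \Big|\ C^n\Big)\to0
\]
and
\[
\sup_{n\ge m^K}\PP_{\lambda_0}\Big(\int_I|\hat\lambda-\lambda_0|\le\eta|I|\Big)
\to0
\]
as $m\to\infty$.
\end{theorem}

The proof is given in Appendix \ref{sec:a3}. Because of the supremum over $n$,
the theorem covers the asymptotics of \cite{BSZ}, in which $n\to\infty$ for
fixed $m$, as soon as $m$ is large. It shows that their bound on
$\rho(\lambda,\lambda_0)$ cannot be improved to any bound of the form
$\|\lambda-\lambda_0\|_1\le r_{n,m}+b_m$ with $r_{n,m}\to0$ as $n\to\infty$ and
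$b_m\to0$ as $m\to\infty$. Since all intensities involved are bounded, an error
of constant order is the worst possible. Note also that $\eta$ does not depend
on $\psi$. An arbitrarily small perturbation of a constant intensity leads to an
error whose size is set by the bounds of the prior.

\subsection{Consistency for moderate samples and for separated knots}

The next theorem shows that the failure is not due to a lack of information in
the counts. Let $\Pi_m'$ be the prior $\Pi$ conditioned on the event that the
inner knots are at distance at least $(q+1)/m$ from each other and from $0$ and
$1$.

\begin{theorem}[Consistency]\label{theorem:cons}
Let $0<\alpha\le q$, $\lambda_0\in C^\alpha[0,1]$ and $M_1<\lambda_0<M_2$. Then
for every $\zeta>0$ and all sufficiently large $M$,
\begin{align}
\sup_{m\log^2m\le n\le m^{1+2\alpha}}
\EE_{\lambda_0}\Pi(\lambda:\|\lambda-\lambda_0\|_2>\zeta\given C^n)&\to0,
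\label{eq:cons1}\\
\sup_{n\ge m^{1+2\alpha}\log m}
\EE_{\lambda_0}\Pi'_m(\lambda:\|\lambda-\lambda_0\|_2>Mm^{-\alpha}\given C^n)
&\to0\label{eq:cons2}
\end{align}
as $m\to\infty$.
\end{theorem}

The proof, a standard prior mass argument, is given in Appendix \ref{sec:a4}. By
\eqref{eq:cons1} and Theorem \ref{theorem:inc}, for a typical intensity and a
large fixed $m$ the posterior first approaches the truth and then leaves it
again as more periods are observed. The order $m^{-\alpha}$ in \eqref{eq:cons2}
is optimal over H\"older balls, since adding a small multiple of
$m^{-\alpha}\sin(2\pi mt)$ to the intensity does not change the law of the data.

\section{Concluding remarks}\label{sec:con}

For the prior of Section \ref{sec:prior} and binned data, the restriction of the
known contraction theorem to bin averages cannot be removed. When the counts are
very large, it is harmful to let the knots move on a much finer scale than the
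bins.

The results are asymptotic. The exponent $K$ in \eqref{eq:K} is in the tens of
thousands or more for cubic splines, and we have not tried to optimize it. We do
not know where between $n=m^{1+2\alpha}$ and $n=m^K$ consistency is lost. In
particular, nothing here calls into question the call centre analysis of
\cite{BSZ}, where $m=2880$ and $n=61$.

Theorems \ref{theorem:pattern} and \ref{theorem:inc} concern almost every
intensity of smoothness $\alpha<q$, and make no claim about a given individual
function or about smoother classes. The proofs also use two features of the
prior: the knots lie on a grid, and the law of the coefficients does not depend
on them. Continuously distributed knots can fit the bin averages exactly with
fewer coefficients than bins, and a $g$-prior on the coefficients cancels the
determinant in Section \ref{sec:post}. Such priors would need a separate
analysis.

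\bigskip

\appendix

\section{Proofs}

\subsection{Notation and auxiliary results}\label{sec:a1}

Throughout the appendix we stretch time by the factor $m$, so that bin $i$ is
$[i-1,i)$ and $z_i=\int_{i-1}^i\lambda$. We put
\[
\eps=m^{-\alpha},\quad \delta=\eps^{1/q},\quad \sigma^2=\frac mn,\quad
\beta=\frac2{q+3},\quad Z_m=m^{-m}\delta^{-(q-1)\beta m}.
\]
The Euclidean and maximum norms on $\RR^m$ are $|\cdot|$ and $|\cdot|_\infty$.
We always assume that $m$ is large. The constants $c,C>0$ may change from line
to line, and they and all $o(1)$ terms are uniform in $n$ and in the spline.

Given $J=j$, the grid has spacing $\tau=m/G_j$. If it has $N_j$ points, a given
knot vector has prior probability
$e^{-\mu}\mu^{j-q}(N_j-j+q)!/N_j!$. Denoting this by $\pi(\kk)$, we have
\begin{equation}\label{eq:prior}
\pi(\kk)=e^{O(j)}(\tau/m)^{j-q},\qquad \Pi(J\ge x)\le e^{-x\log x+O(x)} .
\end{equation}

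With $k_s=0$ for $s\le0$ and $k_s=m$ for $s>j-q$, the B-spline $B_l$ has knots
$k_{l-q},\dots,k_l$. Let $h_l=k_l-k_{l-q}$ be the length of its support, and let
$o_{il}$ be the length of the intersection of the support with bin $i$. We have
$z=A\theta$ with $A_{il}=\int_{i-1}^iB_l$. The matrix $A$ is nonnegative and its
rows sum to one. We use the following classical facts, in which $B$ is a
B-spline with knots $t_0\le\dots\le t_q$ and $h=t_q-t_0$.
\begin{itemize}
\item[(S1)] We have $\int B=h/q$, and
$B(t)=(t-t_0)^{q-1}/\prod_{s=1}^{q-1}(t_s-t_0)$ for $t_0<t<t_1$. On a knot
interval the $q$ nonvanishing B-splines form a basis of the polynomials of
degree less than $q$. The coefficient of $B$ in the expansion of such a
polynomial is its polar form at $(t_1,\dots,t_{q-1})$. See \cite{deBoor}.
\item[(S2)] The function $qB/h$ is the density of $\sum_sD_st_s$, where
$(D_0,\dots,D_q)$ is uniform on the unit simplex, and $B^{1/(q-1)}$ is concave
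on $(t_0,t_q)$. See \cite{Curry}. Since $\sup B\ge1/q$, it follows that
$B(t)\ge q^{-1}(\min(t-t_0,t_q-t)/h)^{q-1}$ on this interval.
\item[(S3)] If $l_1<\dots<l_r$ and $x_1<\dots<x_r$, then
$\det(B_{l_{p'}}(x_p))_{p,p'}\ge0$. If a knot $x$ is inserted, then
$B_l=\omega\hat B_l+\omega'\hat B_{l+1}$ in terms of the new B-splines, with
$\omega,\omega'\ge0$. If $B_l=B$ and $x>t_0$, then the knots of $\hat B_l$ are
the smallest $q+1$ among $t_0,\dots,t_q,x$, and
$\omega=\min(1,(x-t_0)/(t_{q-1}-t_0))$. See \cite{deBoorDeVore}.
\end{itemize}
We also use the following consequence of $\lambda_0\in C^\alpha$, $\alpha\le q$.
\begin{itemize}
\item[(P)] Let $p$ be a polynomial of degree less than $q$ whose averages over
$q$ consecutive bins differ from those of $\lambda_0$ by at most $t$. Then
$|p-\lambda_0|\le C(\eps+t)$ within any fixed distance of these bins.
\end{itemize}
Indeed, a Taylor polynomial $p_0$ approximates $\lambda_0$ there up to $C\eps$,
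and the largest absolute value of the $q$ averages is a norm on the polynomials
of degree less than $q$, which we apply to $p-p_0$.

\begin{lemma}\label{lemma:lik}
Let $\lambda_0$ be continuous, $M_1<\lambda_0<M_2$ and $n\ge m$. There is an
event $\Omega$ of probability $1-O(1/m)$ on which, for all $\lambda$ with values
in $[M_1,M_2]$, the ratio
$\mathcal L(\lambda)=p(C^n\given\lambda)/p(C^n\given\lambda_0)$ satisfies
\begin{align*}
\mathcal L(\lambda)&\le\exp(Cm-c|z-y|^2/\sigma^2),\\
\mathcal L(\lambda)&\ge\exp(-Cm-C|z-y|^2/\sigma^2)\qquad
\text{if } |z-y|_\infty\le\tfrac12\min\lambda_0 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\hat y_i=\sigma^2\sum_rC_{ri}$. The variables
$(\hat y_i-y_i)^2/(\sigma^2y_i)$ are independent, with mean $1$ and bounded
variance. Let $\Omega$ be the event that their sum is at most $2m$, and apply
Chebyshev's inequality. We have
$\sigma^2\log\mathcal L=\sum_i[\hat y_i\log(z_i/y_i)-(z_i-y_i)]$. Since
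$\log x\le2(\sqrt x-1)$, the $i$th term is at most
\[
2\frac{\hat y_i-y_i}{\sqrt{y_i}}(\sqrt{z_i}-\sqrt{y_i})
-(\sqrt{z_i}-\sqrt{y_i})^2
\le2\frac{(\hat y_i-y_i)^2}{y_i}-\frac{(z_i-y_i)^2}{8M_2}.
\]
Under the extra condition it is at least
$-C(\hat y_i-y_i)^2-C(z_i-y_i)^2$, by Taylor's formula.
\end{proof}

The next lemma is obtained by keeping track of the weights in the knot insertion
argument of \cite{deBoorDeVore}. Put
\[
H=q(q+2),\qquad a_{il}=o_{il}^q/h_l^{q-1}.
\]

\begin{lemma}\label{lemma:minor}
Suppose that $h_l\le H$ for all $l$. Let $X$ be a set of bins and let
$\ell:X\to\{1,\dots,j\}$ be injective. Then, with $c$ depending only on $q$,
\[
\big|\det(A_{i,\ell(i')})_{i,i'\in X}\big|\ge c^{|X|}\prod_{i\in X}a_{i,\ell(i)}.
\]
\end{lemma}

\begin{proof}
We may assume that all $o_{i,\ell(i)}$ are positive. If $i<i'$ and
$l=\ell(i)>\ell(i')=l'$, then $o_{il'}\ge o_{il}$ and $o_{i'l}\ge o_{i'l'}$,
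because both endpoints of the supports increase with the index. Exchanging $l$
and $l'$ therefore does not decrease the right-hand side, so we may assume that
$\ell$ is increasing. Write $X=\{i_1<\dots<i_r\}$ and $l_p=\ell(i_p)$, and
abbreviate $h_{(p)}=h_{l_p}$ and $o_{(p)}=o_{i_pl_p}$. The determinant is the
integral of $\det(B_{l_{p'}}(x_p))$ over $x_p$ in bin $i_p$, $p\le r$, and the
integrand is nonnegative by (S3). Let $[u_p,v_p]$ be the part of the support of
$B_{l_p}$ in bin $i_p$. It suffices to prove that
\begin{equation}\label{eq:point}
\det(B_{l_{p'}}(x_p))\ge c^r\prod_p(o_{(p)}/h_{(p)})^{q-1}
\end{equation}
whenever each $x_p$ lies in the middle third of $[u_p,v_p]$ and is not a knot.

For such points and $p'<p$ we have
\begin{equation}\label{eq:sep}
x_p-x_{p'}\ge\tfrac13(v_p-u_{p'})\ge\tfrac13\min(1,h_{(p')}).
\end{equation}
For the second inequality, note that $v_p-u_{p'}\ge1$ if $u_{p'}=i_{p'}-1$ or
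$v_p=i_p$. Otherwise $[u_{p'},v_p]$ contains the support of $B_{l_{p'}}$.

Insert $x_r$ as a knot $q-1$ times. After each insertion expand the columns by
(S3). All resulting determinants have weakly increasing column indices and are
nonnegative. We thus get a lower bound by keeping, in each column $p'<r$, only
the term $\omega\hat B_{l_{p'}}$, and keeping the last column whole. At the end
exactly one B-spline is nonzero at $x_r$. Its index is at least $l_r$, since
$B_{l_r}(x_r)>0$ and $B_{l_r}$ is a combination of new B-splines with indices at
least $l_r$. So the last row has $B_{l_r}(x_r)$ as its only nonzero entry. We
expand along this row and repeat the procedure with $x_{r-1},\dots,x_1$.

Before its own turn, column $p'$ is changed only by the at most $H+1$ points
$x_p$, $p>p'$, that lie in its support. By \eqref{eq:sep} each weight $\omega$
is at least $1/(3H)$. The support can only shrink, its left endpoint stays
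fixed, and its right endpoint either stays fixed or remains at least $x_{p'+1}$.
So $x_{p'}$ stays at distance at least $o_{(p')}/3$ from both endpoints. Now
(S2) gives \eqref{eq:point}.
\end{proof}

\subsection{Proof of Theorem \ref{theorem:pattern}}\label{sec:a2}

We first bound the prior mass of irregular knot patterns from above, then bound
that of the regular pattern from below, and finally compare the two.

\subsubsection*{Matching bins with B-splines}

Let $\nu_i$ be the number of inner knots in bin $i$ and
$S_i=\nu_1+\dots+\nu_i$. Define
\[
\Gamma_i=\{S_{i-1}+1,\dots,S_i+q\},\qquad
\Gamma_i'=\{l: o_{il}\ge\tfrac12\min(1,h_l)\}\subset\Gamma_i .
\]
Thus $l\in\Gamma_i$ if and only if the closed support of $B_l$ meets bin $i$.
For a set $X$ of bins, $\Gamma(X)$ and $\Gamma'(X)$ denote the corresponding
unions. A \emph{block} is a set of consecutive bins, and for a block $X$ we put
\[
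D(X)=|X|-|\Gamma(X)|=|X|-q-\sum_{i\in X}\nu_i .
\]
We call $\kk$ \emph{admissible} if $j\le(q+2)m$ and $D(X)\le0$ for all blocks
with $|X|\le L$. This depends only on $\nu=(\nu_i)$. For adjacent blocks we have
$D(X\cup X')=D(X)+D(X')+q$. Cutting a block into pieces of length at most $L$,
we see that for admissible $\kk$ and every block,
\begin{equation}\label{eq:D}
D(X)\le q|X|/L .
\end{equation}
In particular $j\ge m/2$, so that $\tau\asymp m^{1-\gamma}$ and, as $\alpha<q$,
$\tau=o(\delta)$. Moreover, any $q+1$ consecutive bins contain a knot, so
$h_l\le H$ for all $l$.

Let $\kk$ be admissible. A \emph{cell} consists of three consecutive bins that
are immediately preceded and followed by a wall, and of which the first and the
third contain at most $q$ knots each. By admissibility these two bins are not
empty, and the cell contains at least $q+3$ knots. It follows that cells are
disjoint from each other and from all walls. A B-spline is \emph{private} to a
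cell if all its knots lie in the cell. A cell with $N$ knots has $N-q\ge3$
private B-splines.

Let $P$ be the number of cells and $Y$ the set of bins outside cells. No private
B-spline belongs to $\Gamma(Y)$. Let
\[
F=m-(q+3)P
\]
be the number of bins that lie neither in a cell nor in the wall following a
cell. A \emph{$\Gamma$-matching} is an injective map $\ell$ on a subset of $Y$
with $\ell(i)\in\Gamma_i$, and a $\Gamma'$-matching is defined likewise. Let $U$
and $U'$ be the smallest numbers of bins of $Y$ left unmatched by matchings of
the two kinds.

\begin{lemma}\label{lemma:match}
Let $c_1=\beta/(q+4)^2$. For admissible $\kk$,
\[
U\le2qF/L,\qquad U'\le(\beta-c_1)F+1 .
\]
\end{lemma}

\begin{proof}
By the defect form of Hall's theorem (\citealt{Ore}),
$U=\max_{X\subset Y}(|X|-|\Gamma(X)|)$, and likewise for $U'$. In either case
take a maximizing set $X$ of largest cardinality, and let $X_1,X_2,\dots$ be its
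maximal blocks. It has two properties.

First, $X$ contains every wall. Indeed, the $q$ bins of a wall all have the same
$q$ neighbours, under both $\Gamma$ and $\Gamma'$.

Second, different $X_s$ have no common neighbour. Suppose that $l$ is a
neighbour of bins $i<i'$ in different blocks. Then the bins between $i$ and $i'$
contain at most $q-1$ knots, so they lie in $Y$. Any neighbour $l'$ of one of
these bins is a neighbour of $i$ if $l'\le l$, and of $i'$ if $l'\ge l$. For
$\Gamma$ this is immediate. For $\Gamma'$ we have $h_l>1$, so that
$o_{il'}\ge o_{il}\ge1/2$ in the first case, and symmetrically in the second. We
could thus add these bins to $X$ without creating new neighbours, which
contradicts maximality.

For $\Gamma$ we conclude that $U=\sum_sD(X_s)$. Only blocks with $|X_s|>L$ give
positive terms. Such a block meets at most one wall that follows a cell, so at
least half of its bins are counted by $F$. The bound on $U$ now follows from
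\eqref{eq:D}.

We turn to $\Gamma'$. Extend $X_s$ to $\bar X_s$ by adding, at each end, the
adjacent bin if it belongs to a cell. Since $X$ contains all walls, the two
outer bins of every cell are added in this way. The blocks $\bar X_s$ are still
separated by at least one bin. With $e_s=|\bar X_s|-|\Gamma'(X_s)|$ we have
\[
U'+2P=\sum_se_s .
\]
A B-spline whose support contains the midpoint of bin $i$ belongs to
$\Gamma_i'$. Hence $|\Gamma_i'|\ge q$ and
\begin{equation}\label{eq:e1}
e_s\le|\bar X_s|-q .
\end{equation}
If $|\bar X_s|\ge3$, let $X_s^\circ$ be $\bar X_s$ without its two end bins. We
claim that $\Gamma(X_s^\circ)\subset\Gamma'(X_s)$. Every B-spline belongs to
$\Gamma'_i$ for some $i$, which settles the case that its support lies within
$X_s$. If a B-spline in $\Gamma(X_s^\circ)$ extends beyond an end of $X_s$, then
it covers the end bin of $X_s$ on that side. This is clear if that bin is not in
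$X_s^\circ$, and otherwise that bin is part of a wall and contains no knot. The
claim follows, and with it
\begin{equation}\label{eq:e2}
e_s\le D(X_s^\circ)+2 .
\end{equation}

Call $\bar X_s$ \emph{extremal} if $|\bar X_s|=q+2$ and $e_s=2$. All other
blocks satisfy
\begin{equation}\label{eq:e3}
e_s\le\frac2{q+4}(|\bar X_s|+1).
\end{equation}
For $e_s\le2$ this follows from \eqref{eq:e1}. If $e_s>2$, then \eqref{eq:e2}
and \eqref{eq:D} give $|\bar X_s|>L$ and $e_s\le(q+2)|\bar X_s|/L$, which
suffices because $L\ge(q+2)(q+4)$.

If $\bar X_s$ is extremal, then $X_s^\circ$ is a wall by \eqref{eq:e2}. Its two
end bins contain at most $q$ knots each. For an end bin in a cell this holds by
definition. An end bin in $X_s$ with more knots would contain the support of a
B-spline, which would be a $(q+1)$th element of $\Gamma'(X_s)$. Consequently,
two extremal blocks separated by a single bin give rise to a cell.

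Let $E$ be the number of extremal blocks and $Q=m+1-(q+3)E$. Adding to each
$\bar X_s$ the bin that follows it gives disjoint subsets of $\{1,\dots,m+1\}$,
and $Q$ is the number of elements not used by extremal blocks. So by
\eqref{eq:e3},
\[
U'+2P\le2E+\frac{2Q}{q+4}=\beta(m+1)-\frac{\beta Q}{q+4}.
\]
At most $Q$ pairs of successive extremal blocks are separated by more than one
bin, so $P\ge E-1-Q$. This gives $F\le(q+4)(Q+1)$. Since $\beta m-2P=\beta F$,
we obtain $U'\le(\beta-c_1)F+\beta+\beta/(q+4)$, and the last two terms add up
to less than one.
\end{proof}

\subsubsection*{Prior mass of irregular patterns}

Put $F^*=m-(q+3)P^*$. Let $\mathcal B$ be the event that either $J>(q+2)m$, or
$\kk$ is admissible and $F^*\ge m/\sqrt{\log m}$.

\begin{lemma}\label{lemma:upper}
There is a constant $c_2>0$ such that, for large $m$ and all $y^0\in\RR^m$,
\[
\Pi(\mathcal B,\ |z-y^0|_\infty\le\eps)\le\eps^mZ_m\,e^{-2c_2m\sqrt{\log m}} .
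\]
\end{lemma}

\begin{proof}
Since $\eps^mZ_m\ge m^{-(q+1)m}$, the event $J>(q+2)m$ is taken care of by
\eqref{eq:prior}. Fix an admissible $\kk$ and put
$V(\kk)=\Pi(|z-y^0|_\infty\le\eps\given\kk)$. For an injective map $\ell$ from a
set of bins to B-splines, let $\phi_i=1/(a_{i,\ell(i)}\vee\eps)$ if $i$ is
matched and $\phi_i=1/\eps$ otherwise. Let $X$ be the set of matched bins with
$a_{i,\ell(i)}\ge\eps$. We condition on the coefficients outside $\ell(X)$ and
use only the constraints on $z_i$, $i\in X$. Lemma \ref{lemma:minor} then gives
\begin{equation}\label{eq:V}
V(\kk)\le C^m\eps^m\prod_{i=1}^m\phi_i .
\end{equation}

The knots cut bin $i$ into $\nu_i+1$ \emph{gaps}, which we identify with their
lengths. The first and the last are \emph{outer} gaps. The others are
\emph{inner} gaps and have length at least $\tau$. Let $\Phi_i\ge1$ be the
product of $(g\vee\tau)^{-1}$ over the gaps $g$ of bin $i$, and let
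$\Phi(\kk)=\prod_i\Phi_i$. Suppose that bin $i$ is matched with $l\in\Gamma_i$
and that all knots of $B_l$ are inner knots. There are three possibilities.
\begin{itemize}
\item[(a)] $B_l$ covers the bin. Then $\phi_i\le C$.
\item[(b)] All knots of $B_l$ lie in the bin. Then $\phi_i\le1/h_l\le1/g$ for
an inner gap $g$ of the bin.
\item[(c)] Exactly one end knot of $B_l$ lies in the bin. If $B_l$ has $r$ knots
in the bin, then $1\le r\le q$ and $o_{il}$ is the sum of $r$ gaps, one of which
is an outer gap $g$. Since $\phi_i\le C(o_{il}\vee\delta)^{-q}$ and
$\tau\le\delta$, we have both
\[
\phi_i\le C(g\vee\tau)^{-q}\qquad\text{and}\qquad
\phi_i\le C\delta^{-(q-r)}\Phi_i .
\]
\end{itemize}

\emph{The cells.} Consider a cell with $\nu',\nu'',\nu'''$ knots, $N$ in total.
Match its first bin with its first private B-spline and its third bin with its
last one. By (c) this gives the powers $q-\nu'$ and $q-\nu'''$ of $1/\delta$. If
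$\nu'=\nu'''=1$, match the middle bin with the second private B-spline, which is
case (b). If $\nu'\ge2$, match it with the private B-spline numbered
$\min(\nu',N-q-1)$, which is neither the first nor the last. It starts in the
first bin and has $\min(q,N-1-\nu')\ge q+2-\nu'$ knots beyond that bin. By (a)
or (c) it gives a power of at most $\nu'-2$, so the total power is at most
$2q-3$. The case $\nu'''\ge2$ is symmetric. Let $P_1$ be the number of cells
with $(\nu',\nu''')\ne(1,1)$. Then
\begin{equation}\label{eq:cells}
\prod_{i\notin Y}\phi_i\le C^m\delta^{-2(q-1)P+P_1}\prod_{i\notin Y}\Phi_i .
\end{equation}

\emph{The other bins.} We extend the matching to $Y$ in two ways. Both times we
discard the at most $2q$ pairs involving a B-spline with a knot at $0$ or $m$,
at the cost of a factor $\eps^{-2q}\le C^m$. Write
$\prod_{i\in Y}\Phi_i=\Phi_{\rm out}\Phi_{\rm in}$, according to outer and inner
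gaps. For a largest $\Gamma$-matching, (a)--(c) give
\begin{equation}\label{eq:m1}
\prod_{i\in Y}\phi_i\le C^m\eps^{-U}\Phi_{\rm out}^q\Phi_{\rm in}.
\end{equation}
For a largest $\Gamma'$-matching we have $\phi_i\le C/\min(1,h_{\ell(i)})$, and
we claim that
\begin{equation}\label{eq:m2}
\prod_{i\in Y}\phi_i\le C^m\eps^{-U'}\Phi_{\rm in}.
\end{equation}
It suffices to assign distinct inner gaps to the matched B-splines with
$h_l<1/3$, each gap lying in the support of its B-spline. (These supports do not
reach a cell, since they cannot cross a wall.) Link two such B-splines if they
share a knot interval. No three are connected by links, since an interval shorter
than $1$ cannot overlap three bins. An interval shorter than $1$ contains at
most one knot interval that is not an inner gap. So each of the supports
contains at least $q-1\ge1$ inner gaps, and the union of two linked supports
contains at least $q\ge2$. The assignment is therefore possible.

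\emph{Combining the bounds.} We apply \eqref{eq:V} to both extensions and take
the geometric mean with weights $1/q$ and $1-1/q$. By
\eqref{eq:cells}--\eqref{eq:m2}, Lemma \ref{lemma:match} and
$2P+\beta F=\beta m$,
\begin{align*}
V(\kk)&\le C^m\eps^m\Phi(\kk)\,\delta^{-2(q-1)P+P_1-U-(q-1)U'}\\
&\le C^m\eps^m\Phi(\kk)\,\delta^{-(q-1)\beta m}\,\delta^{P_1+c_1F-U}.
\end{align*}
Let $P_2$ be the number of cells with $\nu'=\nu'''=1$ and $\nu''>q+1$, so that
$P^*=P-P_1-P_2$. There are at least $3P+P_2$ private B-splines and at least
$|Y|-U$ others, so $j\ge m-U+P_2$. By \eqref{eq:prior} and $\delta\ge1/m$,
\[
\pi(\kk)V(\kk)\le C^m\eps^mZ_m\,\tau^{j-q}\Phi(\kk)\,
\delta^{P_1+P_2+c_1F}m^{2U}.
\]
The definition of $L$ gives $m^{2U}\le m^{4qF/L}\le\delta^{-c_1F/2}$. Since
$F^*=F+(q+3)(P_1+P_2)$ and $c_1(q+3)\le2$, we arrive at
\begin{equation}\label{eq:key}
\pi(\kk)V(\kk)\le C^m\eps^mZ_m\,\delta^{c_1F^*/2}\,\tau^{j-q}\Phi(\kk).
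\end{equation}

It remains to sum over $\kk$. There are at most $C^m$ admissible vectors $\nu$,
and $\nu$ determines $j$ and $\tau$. In bin $i$, single out a longest gap, which
has length at least $1/(\nu_i+1)$. The other $\nu_i$ gaps determine the knots in
the bin, and each of them ranges over an arithmetic progression with step $\tau$
in $[0,1]$. Over such a progression, $\tau\sum(g\vee\tau)^{-1}\le C\log m$.
Hence the sum of $\tau^{\nu_i}\Phi_i$ over the positions of the knots in bin $i$
is at most $(\nu_i+1)^2(C\log m)^{\nu_i}$. So the sum of $\tau^{j-q}\Phi(\kk)$
over all admissible $\kk$ is at most $e^{Cm\log\log m}$. On $\mathcal B$ we have
$\delta^{c_1F^*/2}\le e^{-cm\sqrt{\log m}}$, and the lemma follows from
\eqref{eq:key}.
\end{proof}

\subsubsection*{Prior mass of the regular pattern}

We first describe the spline on a perfect cell with middle bin $i$. Let
$\lambda_0\in C^\alpha$, suppose that all $h_l\le H$, and let $\theta\in\RR^j$
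be such that $|z-y|_\infty\le\eps$. In local coordinates in which bin $i$ is
$[0,1)$, the knots of the cell are
\[
-u<x_1<\dots<x_{q+1}<1+v .
\]
Let $B^-,B^0,B^+$ be its private B-splines and $\theta^-,\theta^0,\theta^+$
their coefficients. Let $a^-,a^0,a^+$ be their integrals over bins $i-1$, $i$
and $i+1$, respectively. By (S1),
\begin{equation}\label{eq:a}
a^-=\frac{u^q}{q\prod_{s=1}^{q-1}(x_s+u)},\quad
a^0=\frac{x_{q+1}-x_1}q,\quad
a^+=\frac{v^q}{q\prod_{s=3}^{q+1}(1+v-x_s)} .
\end{equation}
Thus always $a^-\ge cu^q$ and $a^+\ge cv^q$. We call $x=(x_s)$ \emph{well
spread} if $s\le(q+3)x_s<s+1$ for all $s$. In that case $a^-\asymp u^q$,
$a^+\asymp v^q$ and $a^0\asymp1$, with constants depending only on $q$.

Let $\lambda_*$ be the value of $\lambda_0$ at the centre of the cell, and let
$p^-$ and $p^+$ be the polynomials that coincide with $\lambda$ on the left and
right walls. Let $b^\pm$ be the coefficient of $B^\pm$ in the expansion of
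$p^\pm$. By (P), $p^\pm=\lambda_*+o(1)$ within any fixed distance of the cell.
By (S1) it follows that $b^\pm$, and the coefficients of the $2q$ B-splines that
cover one of the two walls, are all $\lambda_*+o(1)$.

On bin $i\pm1$ we have $\lambda-p^\pm=(\theta^\pm-b^\pm)B^\pm$. The bin averages
of $p^\pm$ have vanishing $q$th differences, so integration gives
\begin{equation}\label{eq:R}
a^\pm(\theta^\pm-b^\pm)=R_i^\pm(z),\qquad
R_i^\pm(z)=\sum_{s=0}^q(-1)^s\binom qs z_{i\pm(1+s)} .
\end{equation}
By (P) we have $|R_i^\pm(z)|\le C\eps$. In particular,
\begin{equation}\label{eq:calm}
\int|\lambda-\lambda_0|\le C\eps\quad
\text{over the two walls and the bins $i\pm1$.}
\end{equation}
Only the three private B-splines and those covering the two walls are nonzero on
bin $i$. So $z_i-\lambda_*=\sum_lA_{il}(\theta_l-\lambda_*)$ yields
\begin{equation}\label{eq:mid}
a^0|\theta^0-\lambda_*|\le|\theta^--\lambda_*|+|\theta^+-\lambda_*|+o(1).
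\end{equation}

\begin{lemma}\label{lemma:lower}
Let $\lambda_0\in C^\alpha$, $\alpha<q$, and $M_1<\lambda_0<M_2$. For large $m$
and all $\sigma\le\eps$,
\[
\Pi(|z-y|_\infty\le\sigma)\ge\sigma^mZ_m\,e^{-Cm\log\log m}.
\]
\end{lemma}

\begin{proof}
Write $m=q+(q+3)P+r$ with $0\le r<q+3$. Consider knot vectors consisting of a
wall, then $P$ times a perfect cell and a wall, and then $r$ bins with $q+1$
knots each. We require the knots in the middle bins and in the last $r$ bins to
be well spread, and $u,v\in[\delta\log m,2\delta\log m]$ in every cell. Then
$j=m+rq$ and $\tau=o(\delta)$. There are at least $(c/\tau)^{j-q}\delta^{2P}$
such vectors, so by \eqref{eq:prior} their total probability is at least
$c^mm^{-m}\delta^{2P}$.

Fix one of them. Of the B-splines that start in the last $r$ bins, $r$ have as
their knots the $q+1$ inner knots of a single bin. Fix the coefficients of the
other $rq$ within $1/m$ of the value of $\lambda_0$ at the right endpoint. This
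event has probability at least $m^{-C}$. The affine map from the remaining $m$
coefficients to $z$ is block triangular if we list first the walls, then the
outer bins of the cells, and then the other bins. It is invertible. Each
diagonal block is substochastic and has determinant at most one in absolute
value. So the absolute determinant of the map is at most
$\prod a^-a^+\le(C\eps\log^qm)^{2P}$.

Let $|z-y|_\infty\le\sigma$ and consider the corresponding coefficients. By
\eqref{eq:a} and \eqref{eq:R}, $|\theta^\pm-b^\pm|\le C/\log^qm$ in every cell,
and then $\theta^0=\lambda_*+o(1)$ by \eqref{eq:mid}. The argument for
\eqref{eq:mid} also applies to each of the last $r$ bins. So every coefficient
is within $o(1)$ of a value of $\lambda_0$ and lies in $[M_1,M_2]$. Hence
\[
\Pi(|z-y|_\infty\le\sigma)\ge
c^mm^{-m}\delta^{2P}\sigma^m(\eps\log^qm)^{-2P}.
\]
Since $\eps=\delta^q$ and $2P=\beta m+O(1)$, this is the assertion.
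\end{proof}

\subsubsection*{Comparison for almost every intensity}

Let $\lambda_0=f+W$. Given $m$, choose $s$ with $2m\le2^s<4m$. For each bin
select one function $\psi(2^s\cdot-r)$ supported in it, and condition on all
variables $\xi$ other than the $m$ selected ones. Then $y$ is uniform on a cube
with some centre $y^0$ and half side $\eps'\asymp\eps/\log^2m$. Put
\[
t_m=m^{-\gamma L},\qquad\alpha'=(\alpha+q)/2 .
\]
We show that each of the following statements fails with a probability that is
summable in $m$.
\begin{itemize}
\item[(G1)] Every spline with $j\le(q+2)m$, knots on the grid and
$|z-y|_\infty\le t_m$ has admissible knots.
\item[(G2)] For all $w>0$,
\[
\int_{\mathcal B\cap\{|z-y|_\infty\le t_m\}}e^{-|z-y|^2/w^2}\,d\Pi
\le(\sqrt\pi\,w)^mZ_m\,e^{-c_2m\sqrt{\log m}} .
\]
\item[(G3)] For each sign, $|R_i^\pm(y)|<m^{-\alpha'}$ for at most
$m/\sqrt{\log m}$ indices $i$.
\end{itemize}

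Suppose that $D(X)>0$ for a block with $|X|\le L$. Then $(z_i)_{i\in X}$ lies in
a hyperplane that depends only on $X$ and on the fewer than $L$ knots in $X$.
Counting the choices of $j$, $X$ and these knots gives $O(m^{2+(\gamma-1)L})$
hyperplanes. The vector $(y_i)_{i\in X}$ is within maximum distance $t_m$ of a
given hyperplane with probability at most $Lt_m/\eps'$. So (G1) fails with
probability $O(m^{2+\alpha-L}\log^2m)$.

For (G2), let $\chi$ be the image under $z$ of the restriction of $\Pi$ to
$\mathcal B\cap\{|z-y^0|_\infty\le\eps\}$. This set contains the domain of
integration, because $t_m+\eps'\le\eps$. Let $\chi^*(y)$ be the supremum, over
all Euclidean balls centred at $y$, of the ratio of $\chi$-measure to volume.
Writing the Gaussian kernel as a mixture of indicators of such balls, we see
that the integral is at most $(\sqrt\pi w)^m\chi^*(y)$. By the Hardy--Littlewood
inequality (\citealt{Rudin}, Theorem 7.4), the set $\{\chi^*>t\}$ has volume at
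most $3^m\chi(\RR^m)/t$. By Lemma \ref{lemma:upper}, (G2) therefore fails with
probability at most $(3\eps/(2\eps'))^me^{-c_2m\sqrt{\log m}}$.

For (G3), note that $R_i^-(y)$ equals $y_{i-1}$ plus a function of earlier
coordinates. So $N$ given indices all satisfy $|R_i^-(y)|<m^{-\alpha'}$ with
probability at most $(m^{-\alpha'}/\eps')^N$, and symmetrically for $R_i^+$.
Hence (G3) fails with probability at most $2^{m+1}e^{-cm\sqrt{\log m}}$.

By the Borel--Cantelli lemma, almost surely (G1)--(G3) hold for all large $m$.
Fix such a $\lambda_0$ with $M_1<\lambda_0<M_2$, and let $n\ge m^K$, so that
$\sigma\le\eps$. On the event $\Omega$, Lemmas \ref{lemma:lik} and
\ref{lemma:lower} give
\begin{equation}\label{eq:den}
\int\mathcal L\,d\Pi\ge\sigma^mZ_m\,e^{-Cm\log\log m}\ge e^{-Cm\log n}.
\end{equation}
Since $t_m^2/\sigma^2=nm^{2-K}\ge mn^{1/K}$, it follows that
\[
\Pi(|z-y|_\infty>t_m\given C^n)\le\exp(Cm\log n-cmn^{1/K}).
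\]
By Lemma \ref{lemma:lik}, (G2) with $w$ a multiple of $\sigma$, and
\eqref{eq:den},
\[
\Pi(\mathcal B,\ |z-y|_\infty\le t_m\given C^n)
\le\exp\big(Cm\log\log m-c_2m\sqrt{\log m}\big).
\]
Both bounds tend to zero uniformly in $n\ge m^K$. In view of (G1), the event
\[
\mathcal E=\big\{\kk\text{ is admissible},\ F^*<m/\sqrt{\log m},\
|z-y|_\infty\le t_m\big\}
\]
thus satisfies
\begin{equation}\label{eq:E}
\Pi(\mathcal E\given C^n)=1-o(1)\quad\text{on $\Omega$, uniformly in $n\ge m^K$.}
\end{equation}
As $\PP_{\lambda_0}(\Omega)=1-O(1/m)$, this proves the theorem.\qed

\subsection{Proof of Theorem \ref{theorem:inc}}\label{sec:a3}

Fix a $\lambda_0$ that satisfies (G1)--(G3) for large $m$, with
$M_1+d\le\lambda_0\le M_2-d$. For a number $\kappa\in(0,1/(q+3)]$ to be chosen,
define
\[
T_i(\lambda)=\operatorname{sign}(R_i^-(y))\int_{i-1}^{i-1+\kappa}
(\lambda-\lambda_0),\qquad q+2\le i\le m,
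\]
and $T_i=0$ for smaller $i$. Call a perfect cell with middle bin $i$ \emph{good}
if $|R_i^-(y)|$ and $|R_i^+(y)|$ are both at least $m^{-\alpha'}$.

Since the likelihood is a function of $z$, the posterior and the prior have the
same conditional law given $(\nu,z)$. We may therefore work with the prior.
Condition on an admissible $\nu$ and consider a good cell with middle bin $i$.
Call a B-spline \emph{far} if it is not private to this cell and does not cover
one of its two walls. Let $\FF_i$ be generated by the knots outside the cell,
the coefficients of the far B-splines, and the $2q+3$ bin averages on the cell
and its walls.

The wall averages determine $p^\pm$. To the left of the cell, $\lambda-p^-$ is a
combination of far B-splines, whose knots lie outside the cell and whose
coefficients in this combination are $\FF_i$-measurable by (S1). The same holds
on the right. So $\FF_i$ determines $\lambda$ outside the cell. In particular it
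determines $z$ and the variables $T_{i'}$ of all other cells.

\begin{lemma}\label{lemma:cell}
There exist $\kappa,\eta_0>0$, depending only on $d,q,M_1,M_2$, such that for
large $m$, every admissible $\nu$ and every good cell, the conditional prior
expectation of $T_i$ given $\nu$ and $\FF_i$ is at least $\eta_0$, almost surely
on the event $|z-y|_\infty\le t_m$.
\end{lemma}

\begin{proof}
In this proof the constants depend only on $d,q,M_1,M_2$. Write
$R^\pm=R_i^\pm(z)$ and $r_\pm=|R^\pm|^{1/q}$. Then $R^\pm$ has the sign of
$R_i^\pm(y)$ and $|R^\pm|\ge m^{-\alpha'}/2$. Since $\alpha'<q$ and
$\tau=O(1/m)$, we have $\tau=o(r_\pm)$, and also $r_\pm=o(1)$.

Positions of the knots with $a^-a^+=0$ do not contribute, by \eqref{eq:R}. For
the others, change variables from the $2q+3$ coefficients that are not far to
the $2q+3$ bin averages. The absolute Jacobian is $a^-a^0a^+$ times the absolute
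determinants of the two $q\times q$ blocks of $A$ that belong to the walls. By
Lemma \ref{lemma:minor} these determinants lie in $[c,1]$. Hence the conditional
probabilities of the grid points $(u,x,v)$ are proportional to weights
\[
w(u,x,v)\asymp\frac{1\{\theta^-,\theta^0,\theta^+\in[M_1,M_2]\}}{a^-a^0a^+}.
\]
The coefficients that belong to the walls impose no constraint, because they
equal $\lambda_*+o(1)$.

If $w>0$, then $a^\pm\ge c|R^\pm|$ by \eqref{eq:R}. With \eqref{eq:a} this gives
$1/a^-\le C(u\vee r_-)^{-q}$ and $1/a^+\le C(v\vee r_+)^{-q}$. As $q\ge2$, we
have $\tau\sum_u(u\vee r_-)^{-q}\le Cr_-^{1-q}$, and similarly for $v$. Put
$w_0=\tau^{-q-3}(r_-r_+)^{1-q}$ and $h=x_{q+1}-x_1$. Then
\begin{equation}\label{eq:wup}
\sum_{u,v}w(u,x,v)\le Cw_0\,\tau^{q+1}/h .
\end{equation}
Let $g_1=x_1+\tau$ and $g_s=x_s-x_{s-1}$ for $2\le s\le q+1$. Each $g_s$ ranges
over a progression with step $\tau$ in $[\tau,2]$. Hence
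\begin{equation}\label{eq:riemann}
\tau^{q+1}\sum_x\prod_sg_s^{-\zeta_s}\le C\qquad
\text{for fixed exponents }\zeta_s\in[0,1).
\end{equation}
Since $1/h\le\prod_{s\ge2}g_s^{-1/q}$, the total weight is at most $Cw_0$.

Let $\mathcal G$ be the set of $(u,x,v)$ with $x$ well spread,
$u\in[C_0r_-,2C_0r_-]$ and $v\in[C_0r_+,2C_0r_+]$. On $\mathcal G$ we have
$|\theta^\pm-b^\pm|=|R^\pm|/a^\pm\asymp C_0^{-q}$. By \eqref{eq:mid} we can fix
$C_0$, depending only on $d$ and $q$, such that on $\mathcal G$ the three
coefficients are within $d$ of $\lambda_*$. Then $\mathcal G$ has weight at
least $cw_0$. We conclude that $\mathcal G$ has conditional probability at least
$c$ and, by \eqref{eq:wup}, that every value of $x$ has conditional probability
at most $C\tau^{q+1}/h$.

On the middle bin,
\[
\lambda-\lambda_0=\frac{R^-}{a^-}B^-+(\theta^0-\lambda_*)B^0
+(\theta^+-\lambda_*)B^++o(1).
\]
In the local coordinates we therefore have
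\begin{equation}\label{eq:T}
T_i\ge\frac{|R^-|}{a^-}\int_0^\kappa B^--M_2\int_0^\kappa(B^0+B^+)-o(1).
\end{equation}
The first term is nonnegative. On $\mathcal G$ it is at least $c\kappa^q$,
because $B^-(t)\ge(t/2)^{q-1}$ on $[0,\kappa]$ by (S1).

For the second term let $\zeta=(2q+1)/(2q+2)$. Consider a B-spline $B$ with
knots $t_0,\dots,t_q$ in $[0,2]$, and let $m$ be so large that $\tau\le\kappa$.
In the notation of (S2), the event $\sum D_st_s\le\kappa$ implies that
$D_s(t_s+\tau)\le2\kappa$ for all $s$. Since $\EE\prod_sD_s^{-\zeta}<\infty$,
Markov's inequality gives
\[
\int_0^\kappa B\le C\kappa^{q+1/2}\prod_{s=0}^q(t_s+\tau)^{-\zeta}.
\]
For $B^0$ we have the additional factor $h$ from (S2), and $x_s+\tau\ge g_s$.
For $B^+$ we use that $x_s+\tau\ge g_1^{1/q}g_s^{1-1/q}$ for $s\ge2$. This
yields
\begin{align*}
\frac1h\int_0^\kappa B^0&\le C\kappa^{q+1/2}\prod_{s\ge1}g_s^{-\zeta},\\
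\frac1h\int_0^\kappa B^+&\le C\kappa^{q+1/2}g_1^{-\zeta}
\prod_{s\ge2}g_s^{-1/q-\zeta(1-1/q)} .
\end{align*}
All exponents are less than one in absolute value. By \eqref{eq:riemann} and
\eqref{eq:T}, the conditional expectation of $T_i$ is at least
$c\kappa^q-C\kappa^{q+1/2}-o(1)$. It remains to fix $\kappa$ small enough.
\end{proof}

We can now finish the proof. The event $\mathcal E$ is determined by $(\nu,z)$.
Condition on a value of $(\nu,z)$ in $\mathcal E$. The perfect cells and the
walls following them cover all but $o(m)$ bins. By (G3), the number of good
cells whose middle bin lies in the stretched interval $mI$ is therefore
$m|I|/(q+3)+o(m)$. List these cells from left to right. Their variables $T_i$
are bounded by $M_2$ in absolute value. By Lemma \ref{lemma:cell}, each of them
has conditional expectation at least $\eta_0$ given the earlier ones. By the
Azuma--Hoeffding inequality their average exceeds $3\eta_0/4$ with conditional
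probability at least $1-e^{-cm}$. By \eqref{eq:calm} the sum of $|T_i|$ over all
other bins in $mI$ is $o(m)$.

Let $T(\lambda)=m^{-1}\sum_iT_i(\lambda)$, the sum being over the bins contained
in $mI$. Using \eqref{eq:E} we find that on $\Omega$, uniformly in $n\ge m^K$,
\[
\Pi\Big(T(\lambda)\ge\frac{\eta_0|I|}{2(q+3)}\ \Big|\ C^n\Big)=1-o(1).
\]
The functional $T$ is affine, and on the original time scale
$|T(\lambda)|\le\int_I|\lambda-\lambda_0|\le M_2$. It follows that also
$T(\hat\lambda)\ge\eta_0|I|/(2(q+3))-o(1)$ on $\Omega$. Both assertions of the
theorem thus hold with $\eta=\eta_0/(3(q+3))$.\qed

\subsection{Proof of Theorem \ref{theorem:cons}}\label{sec:a4}

For large $j$, take as knots the grid points closest to $j-q$ equally spaced
points. There is a spline with these knots within uniform distance
$Cj^{-\alpha}$ of $\lambda_0$, and by the local stability of the B-spline basis
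each of its coefficients is within $o(1)$ of a value of $\lambda_0$
(\citealt{deBoor}, Chapters XI and XII). As in \cite{BS}, we let the
coefficients vary by $j^{-\alpha}$, which by \eqref{eq:prior} gives a set of
prior probability at least $e^{-Cj\log j}$. By Lemma \ref{lemma:lik}, on
$\Omega$,
\begin{equation}\label{eq:den2}
\int\mathcal L\,d\Pi\ge\exp(-Cm-Cnj^{-2\alpha}-Cj\log j).
\end{equation}

For \eqref{eq:cons1} take $j=\lceil m(\log m)^{-1/(1+2\alpha)}\rceil$. The
right-hand side of \eqref{eq:den2} is then $e^{-o(m\log m)}$. By Lemma
\ref{lemma:lik} and \eqref{eq:prior}, for every $\zeta'>0$ the posterior
concentrates on the set where
\[
J\le\zeta'm,\qquad|z-y|^2\le\sigma^2m\log m\le m/\log m .
\]
Divide the bins into groups of $q$ consecutive ones, with a bounded remainder.
At most $\zeta'm$ groups contain a knot, and (P) applies to all others. On the
original time scale this gives
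$\|\lambda-\lambda_0\|_2^2\le C(\zeta'+1/m+\eps^2+|z-y|^2/m)$. Since $\zeta'$ is
arbitrary, \eqref{eq:cons1} follows.

For \eqref{eq:cons2} take $j=\lfloor m/(4q)\rfloor$. The knots chosen above then
satisfy the separation condition, so \eqref{eq:den2} also holds for $\Pi_m'$.
For $n\ge m^{1+2\alpha}\log m$ its right-hand side is at least $e^{-Cn\eps^2}$.
By Lemma \ref{lemma:lik} the posterior concentrates on the set where
$|z-y|^2\le Cm\eps^2$. Under $\Pi_m'$, every point $t$ of bin $i$ lies in an
interval of length $q+1$ on which $\lambda$ is a polynomial, and this interval
contains $q$ whole bins. By (P),
\[
|\lambda(t)-\lambda_0(t)|\le C\eps+C\max_{|i'-i|\le q+1}|z_{i'}-y_{i'}| .
\]
Hence $\|\lambda-\lambda_0\|_2^2\le C\eps^2+C|z-y|^2/m\le C\eps^2$ on the
original time scale.\qed

\end{document}
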